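# Personalization Lags Behind: Tight Non-Convex Rates for Federated Learning with a Moving Global Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning methods such as Ditto and PerAda regularize each client's model toward a global model that is trained at the same time. For non-convex losses, the analysis of PerAda bounds the global model's average squared gradient by $O(T^{-1/2})$ after $T$ rounds. For the personalized models it gives only $O(T^{-1/4})$, plus a noise term that does not vanish. We ask whether personalized models really are slower, and show that the answer depends on how the regularization weight $\lambda$ compares with the smoothness constant $L$. With PerAda's step sizes, the exact worst-case rate is $T^{-1/4}$ for $\lambda\le L$ and $T^{-1/2}$ for fixed $\lambda>L$, and we determine the crossover. For $\lambda<L$, a larger personalized step size gives $T^{-3/8}$, and no randomized client-side method does better. More generally, the global error times the fourth power of the optimal personalized error is of order $T^{-2}$, so the best common rate is $T^{-2/5}$. At $\lambda=L$, a different client method attains $T^{-1/2}$ up to logarithms, which is optimal.

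## 1. Introduction

Personalized federated learning (pFL) gives each client its own model while letting it benefit from other clients' data. Ditto [14] does this by penalizing the distance from each personalized model to the current global model. PerAda, due to Xie et al. [19], applies the same penalty to adapters and refines the global adapter by distillation. In both methods the personalized models follow the global model and have no influence on it.

For strongly convex losses, the personalized models inherit the global rate [14]. For non-convex losses, Xie et al. obtain the exponent $1/2$ for the global model and $1/4$ for the personalized ones [19, Theorems 3 and 4]. They note the contrast but give no lower bound. This suggests a question:

*Must a model that follows the global model converge more slowly than the global model does?*

**Our Approach.** We view the penalty as a spring by which the global model drags the personalized model over the client's loss surface. A global model with gradient norm $T^{-1/4}$ is nearly stationary, yet with step size $T^{-1/2}$ it travels a distance $T^{1/4}$. If the spring is soft, each unit of this distance can present the client with a new optimization problem. We turn this observation into matching upper and lower bounds, shown in Table 1.

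| Client method | $\lambda<L$ | $\lambda=L$ | $\lambda>L$ |
|---|---|---|---|
| SGD, step size of [19] | $T^{-1/4}$ | $T^{-1/4}$ | $T^{-1/2}$ |
| SGD, best step size in Theorem 1 | $T^{-3/8}$ | $T^{-3/8}$ | $T^{-1/2}$ |
| Best possible method | $T^{-3/8}$ | $T^{-1/2}$, up to logarithms | $T^{-1/2}$ |

*Table 1. Worst-case personalized error with the global step sizes of [19] and a fixed number of personalized steps per round. Each entry is both an upper and a lower bound.*

Our contributions are the following.

- We determine PerAda's personalized rate, uniformly in $\lambda$ across the threshold $\lambda=L$. The upper bound removes the non-vanishing term in [19].
- For $\lambda<L$, we prove a tight trade-off between global and personalized convergence that holds for every client-side method.
- We show that this obstruction to arbitrary methods ends exactly at $\lambda=L$.

## 2. Related Work

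**Convergence of pFL.** The closest result is [19, Theorem 4]. Its bound contains a term proportional to the gradient noise that is independent of $T$. The rate transfer for Ditto [14] assumes strong convexity. The non-convex analysis of pFedMe [7] takes $\lambda$ large enough to make the personalized problem strongly convex. Other non-convex analyses [11, 15] let shared and personal parameters descend one common objective, which PerAda does not have. We know of no earlier lower bound separating the two non-convex rates.

**Coupled Stochastic Approximation.** With a strongly convex follower, Hong et al. [13] obtained the rate $T^{-2/5}$ using two time scales. Chen, Sun and Yin [5] improved this to $T^{-1/2}$ by treating the mean and the noise of the leader's motion separately. Our upper bound uses their idea. We show that with a non-convex follower, $T^{-2/5}$ cannot be improved in our setting.

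**Time-Varying Objectives.** Stationarity has been used as an online performance measure in [10, 12], and upper bounds in terms of the variation of the objective appear in [17]. Convex tracking is studied in [3, 6], and these results lead one to expect the last column of Table 1. From Besbes, Gur and Zeevi [3] we take the ideas of restarting and of placing independent hard problems in consecutive time blocks. Our blocks use the static hard instance of Carmon et al. [4] and Arjevani et al. [2].

**Friction.** A particle pulled by a spring over a periodic potential is the Prandtl–Tomlinson model [16]. It moves by stick-slip for a soft spring and slides smoothly for a stiff one [18]. Proposition 1 adapts this classical example.

## 3. Preliminaries and Challenges

There are $M\ge2$ clients with losses $\mathcal L_m:\mathbb R^d\to[0,\infty)$, and all participate in every round. The frozen backbone is omitted from the notation. The global and personalized objectives are
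$$\mathcal L(w)=\frac1M\sum_{m=1}^M\mathcal L_m(w),\qquad P_m(v,w)=\mathcal L_m(v)+\frac\lambda2\|v-w\|^2 .$$

**Assumption 1** (Losses). Each $\nabla\mathcal L_m$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 2** (Noise). Each stochastic gradient $\widetilde\nabla\mathcal L_m$ uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3** (Distillation). The distillation loss is $L_R$-smooth. Its stochastic gradients have second moment at most $G_R^2+\sigma_R^2$.

**Assumption 4** (Initialization). $\mathcal L(w^0)\le\Delta$ and $P_m(v_m^0,w^0)\le\Delta$.

These follow the convergence analysis of [19], whose bounded diversity condition is implied by Assumption 1. We do not need its bound on $\nabla_wP_m$.

All constants in the assumptions are fixed and positive, and $\sup$ ranges over all instances satisfying them, in any dimension. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend on these constants and on $\lambda$. The factors do not depend on $d$, $M$, the step sizes or the numbers of steps, unless stated. We take $T$ larger than a constant of the same kind.

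There are two challenges. (1) **No common objective:** the global update can increase $P_m$, and bounding this increase by the length of a noisy update leaves a non-vanishing error. (2) **No free adversary:** a lower bound must use fixed losses, and the motion of the global model must come from training on those same losses.

## 4. Method

**PerAda updates.** In round $t=0,\dots,T-1$, client $m$ starts from $v_m^{t,0}=v_m^t$ and $\theta_m^{t,0}=w^t$ and computes
$$v_m^{t,s+1}=v_m^{t,s}-\eta_p\big(\widetilde\nabla\mathcal L_m(v_m^{t,s})+\lambda(v_m^{t,s}-w^t)\big),\qquad 0\le s<S,$$
$$\theta_m^{t,e+1}=\theta_m^{t,e}-\eta_l\widetilde\nabla\mathcal L_m(\theta_m^{t,e}),\qquad 0\le e<E.$$
It keeps $v_m^{t+1}=v_m^{t,S}$. The server averages the $\theta_m^{t,E}$. It then obtains $w^{t+1}$ by $R$ SGD steps of size $\eta_g$ on the distillation loss, whose target is the average of the local models' logits. Without distillation, this is Ditto.

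We parametrize the step sizes as
$$\eta_l=\frac{\alpha}{EL},\qquad \eta_p=\frac{\beta}{L+\lambda},\qquad \eta_g=\frac1{L_RRT}.$$
The choice in [19] is $\alpha=\beta=T^{-1/2}$. We call $\alpha$ *admissible* if
$$1/T\le\alpha\le\min\{T^{-1/3},\sqrt{ME/T}\}.$$

**Error measures.** We study client 1 and write $P=P_1$ and $v=v_1$. The errors are
$$\mathcal E_g=\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w^t)\|^2,\qquad \mathcal E_p=\frac1{TS}\sum_{t<T}\sum_{s<S}\mathbb E\|\nabla_vP(v^{t,s},w^t)\|^2 .$$
The second is exactly the quantity in [19, Theorem 4].

**General client methods.** A *client method* replaces the update of $v$ by an arbitrary randomized rule. It observes the broadcasts and its own local training. In each round it makes $S$ further stochastic gradient queries at points of its choice, and it reports $S$ points $v^{t,s}$. Memory and computation are unrestricted. Let $\mathcal E_p^*$ be the infimum of $\sup\mathcal E_p$ over client methods.

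## 5. Convergence Rates of PerAda

The rate is governed by
$$\mu=\max\{\lambda-L,0\},\qquad u=\frac{\sqrt{\alpha/T}}{S\beta}.$$
Here $\mu$ is the strong convexity that the penalty guarantees. The ratio $u$ compares the global model's drift per round with the total personalized step size per round. We read $u^2/\mu^2$ as $\infty$ when $\mu=0$. All proofs are in the appendix.

**Theorem 1** (Exact rate of the personalized model). *Let $\alpha=T^{-1/2}$ and $T^{-1/2}\le\beta\le1/S$. Uniformly for $\lambda$ in a compact subset of $(0,\infty)$, PerAda satisfies*
$$\sup\mathcal E_p\asymp\beta+\min\{u,\,u^2/\mu^2\}.$$
*If $u\ge T^{-1/2}$, there is an instance in $\mathbb R^4$ with exact gradients on which every iterate satisfies*
$$\|\nabla\mathcal L(w^t)\|^2\lesssim T^{-1/2},\qquad \|\nabla_vP(v^{t,s},w^t)\|^2\gtrsim\min\{u,\,u^2/\mu^2\}.$$
*If that instance is started from $v^0=w^0$ instead, these bounds hold for all $t\ge T/2$.*

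**Remark 1.**

(1) **The exponent $1/4$ is tight.** For $\beta=T^{-1/2}$ and $\lambda\le L$, the rate is $T^{-1/2}+T^{-1/4}/S$. For fixed $S$, selecting the best or the last iterate does not improve it.

(2) **Crossover.** For the same $\beta$ and fixed $S$, the slow rate persists up to $\lambda-L\asymp T^{-1/8}$. Beyond that point the rate is $T^{-1/2}/(\lambda-L)^2$.

(3) **Step size.** For $\lambda\le L$ and fixed $S$, the choice $\beta=T^{-3/8}$ improves the rate to $T^{-3/8}$ at no extra cost.

The instance in Theorem 1 depends on $T$. Below the threshold, one fixed instance is almost as hard.

**Proposition 1** (A fixed one-dimensional instance). *For each $\lambda<L$ there is an instance in $\mathbb R$, independent of $T$, with exact gradients and $v^0=w^0$, on which $\alpha=\beta=T^{-1/2}$ gives $\mathcal E_p\gtrsim T^{-1/4}/(S\log T)$.*

## 6. Minimax Bounds for Personalization

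We now ask whether a better client optimizer can close the gap.

**Theorem 2** (Trade-off for $\lambda<L$). *Let $\lambda<L$ and $S\le\sqrt T$, and let $\alpha$ be admissible. Then*
$$\sup\mathcal E_g\asymp\frac1{\alpha T},\qquad \mathcal E_p^*\asymp\frac1{\sqrt S}\Big(\frac\alpha T\Big)^{1/4}.$$
*In particular,*
$$(\sup\mathcal E_g)\,(\mathcal E_p^*)^4\asymp(ST)^{-2}.$$
*SGD with $\beta=(\alpha/T)^{1/4}/\sqrt S$ attains the rate $\mathcal E_p^*$. For every $\alpha\in[1/T,1/3]$ and every client method, the two lower bounds hold on a common instance.*

**Corollary 1** (Best common rate). *Let $\lambda<L$ and $S\le T^{1/4}$. The infimum of $\sup\max\{\mathcal E_g,\mathcal E_p\}$ over $\alpha\in[1/T,1/3]$ and over client methods is of order $(ST)^{-2/5}$.*

**Remark 2.**

(1) **Cost of keeping up.** At $\alpha=T^{-1/2}$, a client needs $S\gtrsim T^{1/4}$ gradients per round to match the global rate, and this many suffice.

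(2) **Linear speedup slows personalization.** If $ME\le T^{1/3}$, the choice $\alpha=\sqrt{ME/T}$ improves the global error to $(MET)^{-1/2}$. It multiplies the optimal personalized error by $(ME)^{1/8}$.

(3) **Scope.** The lower bound concerns models that stay current during training. If only one final pair is needed, one can freeze $w$ at a uniformly random round and then run $T$ SGD steps on $P(\cdot,w)$ from $v=w$. Both errors are then $O(T^{-1/2})$, by Lemma 1 and [9]. Such fine-tuning is discussed in [14].

**Theorem 3** (Optimal rate for $\lambda\ge L$). *Let $\lambda\ge L$ and $\alpha=T^{-1/2}$. With constants that may also depend on $S$,*
$$T^{-1/2}\lesssim\mathcal E_p^*\lesssim T^{-1/2}\log^4T.$$
*For $\lambda>L$, the logarithmic factor can be dropped.*

**Remark 3.** At $\lambda=L$ the personalized objective is convex, and the slow rate in Theorem 1 is a defect of SGD. For $\lambda<L$ the obstacle is a lack of information, which no client method can overcome.

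## 7. Conclusion

Under weak regularization, personalized models converge more slowly than the global model they follow, and we have determined by how much. The results are worst-case statements for a constant global step size and the distillation schedule of [19]. The lower bound in Theorem 2 uses a dimension polynomial in $T$ and assumes only bounded variance. It does not rule out variance reduction under stronger noise assumptions. At $\lambda=L$, a logarithmic gap remains.

# Appendix

- Appendix A proves the upper bounds for SGD.
- Appendix B proves the lower bounds in Theorem 1 and Proposition 1.
- Appendix C completes the proofs of Theorem 2, Corollary 1 and Theorem 3.

Dividing the losses and $\lambda$ by $L$ leaves the iterates unchanged for given $\alpha,\beta$. We therefore assume $L=1$. The letter $C$ denotes a constant that may change between occurrences.

## A. Upper Bound Analysis

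**Additional notations.** Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\mathcal F_t$ be the history before round $t$, and put $D_t=w^{t+1}-w^t$ and $\bar D_t=\mathbb E[D_t\mid\mathcal F_t]$.

**Proof outline.** The global model moves by about $T^{-1/2}$ per round, but its conditional mean motion is only about $\sqrt{\alpha/T}$. Only the mean affects the personalized objective to first order.

### A.1 Supporting lemmas

**Lemma 1** (Motion of the global model). *For admissible $\alpha$,*
$$\mathcal E_g\lesssim\frac1{\alpha T},\qquad \frac1T\sum_t\mathbb E\|\bar D_t\|^2\lesssim\frac\alpha T,\qquad \frac1T\sum_t\mathbb E\|D_t\|^2\lesssim\frac1T.$$

*Proof.* Write $D_t=-\alpha\nabla\mathcal L(w^t)+\Xi_t+B_t$, where
$$\Xi_t=-\frac{\eta_l}M\sum_{m,e}\big(\widetilde\nabla\mathcal L_m(\theta_m^{t,e})-\nabla\mathcal L_m(\theta_m^{t,e})\big).$$
This is a sum of martingale differences. Hence $\mathbb E[\Xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\Xi_t\|^2\le\alpha^2\sigma^2/(ME)\le\sigma^2/T$.

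The remainder $B_t$ consists of client drift and distillation. Since $\|\theta_m^{t,e}-w^t\|_{L^2}\le\alpha(G+\sigma)$, smoothness and Assumption 3 give
$$\|B_t\|_{L^2}\le\alpha^2(G+\sigma)+C/T.$$
Admissibility then gives $\mathbb E\|B_t\|^2\lesssim\alpha/T$.

Let $\Gamma_t=\mathbb E\|\nabla\mathcal L(w^t)\|^2$. For large $T$ we have $\alpha\le1/6$. Smoothness and Young's inequality yield
$$\begin{aligned}\mathbb E[\mathcal L(w^{t+1})-\mathcal L(w^t)]&\le-\tfrac{3\alpha}4\Gamma_t+\tfrac1\alpha\mathbb E\|B_t\|^2+\tfrac32\big(\alpha^2\Gamma_t+\mathbb E\|\Xi_t\|^2+\mathbb E\|B_t\|^2\big)\\&\le-\tfrac\alpha2\Gamma_t+C/T.\end{aligned}$$
Summing gives $\sum_t\Gamma_t\lesssim1/\alpha$. The other two bounds now follow from the decomposition of $D_t$. ∎

**Lemma 2** (Following the global model). *Let $\alpha$ be admissible and $S\beta\le1$. Let $Q(v,w)=P(v,w)-f(w)$, where $f$ is differentiable and $0\le Q\le P$. Suppose that $\|\nabla_wQ\|\le A_0+A_1\|\nabla_vP\|$ and that $\nabla_wQ$ is $A_2$-Lipschitz in $w$. Then*
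$$\mathcal E_p\lesssim\beta+\frac{1+A_2}{S\beta T}+A_0u+A_1^2u^2 .$$

*Proof.* Fix $t$. Put $a_s=\|\nabla_vP(v^{t,s},w^t)\|_{L^2}$ and $p_t=\frac1S\sum_{s<S}a_s^2$. The function $P(\cdot,w^t)$ is $(1+\lambda)$-smooth, and $(1+\lambda)\eta_p=\beta\le1$. The descent inequality therefore gives
$$\mathbb E[Q(v^{t+1},w^t)-Q(v^t,w^t)]\le-\frac{S\eta_p}2(p_t-\beta\sigma^2).\tag{1}$$
For each $s<S$, smoothness and orthogonality of the noise terms give
$$a_S\le a_s+\beta\sum_{i<S}a_i+\beta\sigma\sqrt S.$$
Averaging over $s$ and using $S\beta\le1$, we obtain $a_S\le2\sqrt{p_t}+\sigma\sqrt\beta$.

Given $\mathcal F_t$, the variables $v^{t+1}$ and $D_t$ are independent. So $D_t$ can be replaced by $\bar D_t$ in the first-order term of the expansion in $w$:
$$\mathbb E[Q(v^{t+1},w^{t+1})-Q(v^{t+1},w^t)]\le(A_0+A_1a_S)\|\bar D_t\|_{L^2}+\frac{A_2}2\mathbb E\|D_t\|^2.\tag{2}$$
Add (1) and (2) and average over $t$. Cauchy–Schwarz and Lemma 1 give
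$$\mathcal E_p\lesssim\beta+\frac{1+A_2}{S\beta T}+A_0u+A_1u\sqrt{\mathcal E_p+\beta}.$$
Young's inequality applied to the last term finishes the proof. ∎

### A.2 Completing the upper bounds in Theorems 1 and 2

First take $f=0$. Since $\nabla_wP=\nabla\mathcal L_1(v)-\nabla_vP$, we can use $(A_0,A_1,A_2)=(G,1,\lambda)$. Also $1/(S\beta T)\le u$, because $\alpha\ge1/T$. Hence
$$\mathcal E_p\lesssim\beta+u\qquad\text{whenever }u\le1.\tag{3}$$
In Theorem 2, the stated $\beta$ satisfies $S\beta\le1$ and $u=\beta$. So (3) and Lemma 1 give both upper bounds. In Theorem 1 we have $u\le T^{-1/4}$, so (3) applies there too.

Now let $\mu>0$ and $\alpha=T^{-1/2}$. The function $P(\cdot,w)$ is $\mu$-strongly convex. Its minimizer $v^*(w)$ is $(\lambda/\mu)$-Lipschitz and satisfies $\|v-v^*(w)\|\le\|\nabla_vP(v,w)\|/\mu$.

Take $f(w)=\min_vP(v,w)$. Then $\nabla_wQ=\lambda(v^*(w)-v)$, so we can use $(A_0,A_1,A_2)=(0,\lambda/\mu,\lambda^2/\mu)$. Since $1/(S\beta T)=T^{-1/4}u$ and $\beta\ge T^{-1/2}$,
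$$\mathcal E_p\lesssim\beta+T^{-1/4}\frac u\mu+\frac{u^2}{\mu^2}\lesssim\beta+\frac{u^2}{\mu^2}.\qquad∎$$

## B. Lower Bound Analysis for PerAda

### B.1 Preliminaries for the lower bounds

The following conventions also apply in Appendix C.

**Scaling.** Replace each loss by $c^2\mathcal L_m(\cdot/c)$, and multiply the initial points and the noise by $c$. This preserves smoothness and multiplies all iterates and gradients by $c$. It therefore suffices to construct $1$-smooth instances whose gradients, noise and initial values are bounded by some constant.

**Distillation.** We let the logits on the distillation inputs be affine in the parameters, with slopes small enough for Assumption 3. The averaged model then has exactly the averaged logits, so every distillation step is zero.

**Additional notations.** Put $b_1=1$, $b_2=-1$, and $b_m=0$ for $m>2$. Let $\ell_{\gamma,X}$ be the function that vanishes on $[X+1,\infty)$ and whose derivative is continuous, equal to $-\gamma$ on $(-\infty,X]$, and affine on $[X,X+1]$. It is nonnegative and $\gamma$-smooth, and $\ell_{\gamma,X}(0)=\gamma(X+\frac12)$. Unless specified otherwise, $v_m^0=w^0$.

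### B.2 Completing the proof of Theorem 1

**The noise term.** Let $d=1$ and $\mathcal L_m=0$, and let the stochastic gradients be independent random signs. Given the global path, the personalized iterate after $k$ steps has variance
$$\eta_p^2\sum_{i<k}(1-\eta_p\lambda)^{2i}\ge\frac{\eta_p}{2\lambda}\big(1-e^{-2k\eta_p\lambda}\big).$$
This is $\gtrsim\beta$ for $k\ge ST/2$. Hence $\sup\mathcal E_p\gtrsim\beta$, which settles the case $u<T^{-1/2}$. Assume from now on that $T^{-1/2}\le u\le T^{-1/4}$.

**Proof outline.** We make the global model travel along a thin helix. The personalized model sits in an almost flat well, where the rotation is amplified.

**Construction.** For a small constant $c>0$, put
$$\nu=\max\{\mu,\sqrt u\},\qquad \rho=\lambda-\nu,\qquad r=\frac{\nu}{3\lambda},\qquad g=cT^{-1/4}.$$
For large $T$ we have $\frac12\min\{\lambda,1\}\le\rho\le1$ and $3r\le1$. Since $\nu\ge T^{-1/4}$, we also have $g/r\le3\lambda c$, and we require $3\lambda c\le1$.

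Write points as $(x,z)\in\mathbb R\times\mathbb R^3$. Identify the plane orthogonal to $\mathbf 1=(1,1,1)$ isometrically with $\mathbb C$. Set
$$\vartheta=\frac{g\eta_l}r,\qquad a=\frac{r(1-e^{i\vartheta})}{\eta_l},\qquad \gamma=g+\frac{r\sin\vartheta}{\eta_l}.$$
Then $|a|\le g$ and $g\le\gamma\le2g$. Fix a smooth $\phi$ on $\mathbb R^3$ that equals $1$ for $\|z\|\le2$ and $0$ for $\|z\|\ge3$. Using the real inner product, define
$$W(x,z)=\phi(z/r)\,\langle ae^{ix/r},z\rangle .$$
Then $|W|\le Cgr$, $\|\nabla W\|\le Cg$ and $\|\nabla^2W\|\le Cg/r$.

Let $h(0)=0$ and
$$h'(y)=\rho-3\lambda\ \text{ on }[-2,2],\qquad h'(y)=-3\lambda-\rho(y-3)\ \text{ on }[2,4].$$
Outside $[-2,4]$, let $h'$ return to zero with slope $\pm\rho$ and stay there. Then $h$ is bounded and $\rho$-smooth. With $X=\alpha Tg$, the losses are
$$\mathcal L_m(x,z)=\ell_{\gamma,X}(x)+W(x,z)+b_m\sum_{k=1}^3h(z_k)+C,$$
where $C$ makes them nonnegative. Their gradients and their values at $x=0$ are bounded by constants, since $\gamma X\le2c^2$.

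Choose $c$ so that $\ell_{\gamma,X}+W$ is $\rho$-smooth. On $\{\|z\|<2\}$ the $h$-term is affine. On $\{\|z\|>1\}$ we have $W=0$, and the loss is a sum of $\rho$-smooth functions of separate coordinates. These open sets cover $\mathbb R^4$, so every $\mathcal L_m$ is $\rho$-smooth.

**The global path.** Suppose $x=kr\vartheta$ and $z=re^{ik\vartheta}+y\mathbf 1$, with $\|z\|<2r$. Then $\partial_xW=r\sin\vartheta/\eta_l$ and $\nabla_zW=ae^{ik\vartheta}$, so
$$\nabla\mathcal L_m=\big(-g,\ ae^{ik\vartheta}+b_mh'(0)\mathbf 1\big).$$
A local step therefore replaces $k$ by $k+1$ and $y$ by $y-\eta_lb_mh'(0)$.

Within a round started at $y=0$, we have $|y|\le3\lambda\alpha\le r/\sqrt3$ for large $T$. So the condition $\|z\|<2r$ persists. Averaging over clients resets $y$ to zero. Starting from $w^0=(0,r)$, we obtain exactly
$$w^t=(tr\omega,\ re^{it\omega}),\qquad \omega=E\vartheta=g\alpha/r.$$
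In particular, $\|\nabla\mathcal L(w^t)\|^2\le2g^2$.

**The personalized path.** Write the $z$-component of $v$ as $3\cdot\mathbf 1+\zeta$. For $\zeta\in\mathbb C$ with $|\zeta|\le1$,
$$\nabla_zP(v,w^t)=\nu\zeta-\lambda re^{it\omega}.$$
A personalized step moves $\zeta$ the fraction $\eta_p\nu$ of the way to $e^{it\omega}/3$. It thus preserves the unit disc and multiplies $\nabla_zP$ by $1-\eta_p\nu$. Let $q=(1-\eta_p\nu)^S$, and start from $x=0$ and
$$\zeta^0=\frac{\lambda r}{\nu}\cdot\frac{1-q}{e^{i\omega}-q}.$$
Then $|\zeta^0|\le1/3$, and induction gives $\zeta^t=\zeta^0e^{it\omega}$. Consequently
$$\|\nabla_zP(v^{t,s},w^t)\|=(1-\eta_p\nu)^s\,\lambda r\,\frac{|1-e^{i\omega}|}{|e^{i\omega}-q|}.$$
We bound the factors in turn.

- $(1-\eta_p\nu)^s\ge1-S\eta_p\nu\ge1/(1+\lambda)$.
- $r|1-e^{i\omega}|\ge r\omega/2=cS\beta u/2$, since $\omega\le\alpha\le1$.
- $|e^{i\omega}-q|\le\omega+S\beta\nu\le2S\beta\nu$, since $\omega=3\lambda cS\beta u/\nu$ and $u\le\nu^2$.

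Every iterate therefore has squared gradient $\gtrsim u^2/\nu^2=\min\{u,u^2/\mu^2\}$.

**Starting from $w^0$.** Since $\mathcal L_1$ is $\rho$-smooth, $P(\cdot,w)$ is $\nu$-strongly convex. Each personalized step is thus a $(1-\eta_p\nu)$-contraction. For $t\ge T/2$, the path started from $w^0$ is within $C\exp(-T^{1/4}/C)$ of the path above. This is negligible compared with $u/\nu\gtrsim T^{-1/2}$. ∎

### B.3 Proof of Proposition 1

Let $\ell(x)=1/\log(x+e)$ for $x\ge0$, extended to $x<0$ by its tangent line at $0$. This function is $1$-smooth. With $\kappa=(1-\lambda)/8$, define the $1$-smooth losses
$$\mathcal L_m(x)=\kappa\ell(x)+b_m\frac{1+\lambda}2\cos x+1,$$
and let $w^0=v^0=0$. Since $\partial_v^2P\le\lambda+\kappa-\frac{1+\lambda}2\cos v$, there is a constant $\delta\in(0,1)$ such that $\partial_v^2P\le-\kappa$ on $[2\pi j,2\pi j+2\delta]$ for all $j\ge1$.

**The global model travels far.** By smoothness, $D_t=\alpha\kappa|\ell'(w^t)|+O(\alpha^2)$. Put $Y=\sqrt\kappa\,T^{1/4}/(2\log T)$. For $0\le w^t\le Y$ and large $T$, we have $|\ell'(w^t)|\ge2/(Y\log^2T)$. Hence
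$$D_t\ge\frac{\alpha\kappa}{Y\log^2T}=\frac{4Y}T.$$
So $w^t$ increases until it passes $Y$, at some round $t^*<T$.

**The personalized model follows.** A personalized step, together with any change of $w$ after it, takes $|v-w|$ to at most $(1-\eta_p\lambda)|v-w|+C\eta_p$. Thus $|v-w|\le C$ throughout, and each step has length at most $C\eta_p$. Before round $t^*$, the personalized model therefore crosses $\gtrsim Y$ of the intervals $I_j=[2\pi j+\delta,2\pi j+2\delta]$.

**Each crossing has a fixed cost.** Let $(v',w')$ be the state just before $v$ first reaches $[2\pi j,\infty)$. Then $\partial_vP(v',w')<0$ and $|v'-2\pi j|\le C\eta_p$. All later global models up to round $t^*$ satisfy $w\ge w'$. For such $w$ and all $v\in I_j$,
$$\partial_vP(v,w)\le\partial_vP(v,w')\le C\eta_p-\kappa\delta\le-\kappa\delta/2.$$
Each crossing has $\gtrsim1/\eta_p$ iterates in $I_j$. Hence $\mathcal E_p\gtrsim Y/(\eta_pST)\gtrsim T^{-1/4}/(S\log T)$. ∎

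## C. Minimax Analysis

### C.1 Preliminaries for the minimax bounds

We use two published results.

**Lemma 3** (From [2, Lemmas 2 and 3 and Section 4]). *There is an absolute constant $C_0\ge1$ such that for each integer $N\ge5$ there is a random function $H$, in a dimension polynomial in $N$, with an unbiased stochastic gradient oracle and the following properties.*

*(a) $|H|\le C_0$, $\|\nabla H\|\le C_0$, $H$ is $C_0$-smooth, and the oracle has variance at most $C_0^2$.*

*(b) Let any randomized algorithm observe the value of $H$ and a stochastic gradient at each query. With probability at least $3/4$, each of its first $\lfloor N^2/4\rfloor$ queries $z$ satisfies $\|\nabla H(z)+z/5\|^2\ge1/(4N)$.*

To obtain this form, write the compressed and rotated hard function of [2], with chain length $N$, as $F(z)+\|z\|^2/10$. Here $|F|=O(N)$, $\|\nabla F\|=O(\sqrt N)$, $F$ is $O(1)$-smooth, and the oracle with parameter $p$ has variance $O(1/p)$. By their Lemma 6, with probability at least $1-\delta$, the first $(N-\log(2/\delta))/(2p)$ queries satisfy $\|\nabla F(z)+z/5\|\ge1/2$. Take $p=1/N$, $\delta=1/4$ and $H(z)=F(\sqrt Nz)/N$.

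**Lemma 4** (From [8, Corollary 1], building on [1]). *Let $F$ be convex and $C$-smooth, with a minimizer within distance $C$ of a given point. Given unbiased gradients of variance at most $\sigma^2$, an algorithm finds $\hat v$ with $\mathbb E\|\nabla F(\hat v)\|\le\varepsilon$ using $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ queries as $\varepsilon\to0$.*

### C.2 A common construction

**Proof outline.** We use points $(x,y,z)$, where $x$ and $y$ are scalars. The global model moves along the $x$-axis. Independent hard problems in $z$ are placed near $y=3$, one in each slab of $x$, where global training never meets them. The client's loss pushes the personalized model toward $y=3$, and the penalty forces it into the global model's current slab.

**Additional notations.** Assume $3\lambda\alpha\le1$, and fix a width $\varepsilon\in[(\alpha T)^{-1/2},1]$. Put
$$g=\frac{\lambda}{4\sqrt{\alpha T}}\le\frac{\lambda\varepsilon}4,\qquad X=\alpha Tg=\frac\lambda4\sqrt{\alpha T}.$$
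Let $h(0)=0$ and $h'=-3\lambda$ on $[-1,4]$. Outside this interval, let $h'$ return to zero with slope $\pm\min\{\lambda,\frac12\}$ and stay there. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $[-2,2]\times[2,4]$ and is supported in $(-3,3)\times(1,5)$.

Given a bounded function $J$ with $\nabla J(0)=0$, and functions $H_j$ with $|H_j|\le C_0\varepsilon^2$, define
$$\mathcal L_m=\ell_{g,X}(x)+b_mh(y)+C\qquad(m\ge2),$$
$$\mathcal L_1=\ell_{g,X}(x)+h(y)+J(z)+\kappa\sum_{0\le j\le X/\varepsilon}\chi(x/\varepsilon-6j,y)H_j(z)+C.$$
Take $w^0=0$. All oracles will be exact on $\{y\le1\}$.

The *slabs* $\{|x/\varepsilon-6j|<3\}$ are disjoint. Let $n_j$ count the client method's queries in slab $j$ over the whole run, so that $\sum_jn_j\le ST$. Call $t$ a *$j$-round* if $t\alpha g/\varepsilon\in[6j,6j+1]$, and let $T_j$ be the number of $j$-rounds.

**Lemma 5** (Localization). *For every sufficiently small constant $\kappa\in(0,\lambda/2]$, the following hold.*

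*(a) $w^t=(t\alpha g,0,0)$ and $\mathcal E_g=g^2$. Local training does not depend on the $H_j$.*

*(b) $T_j\le2\varepsilon T/X$ and $\sum_jT_j\ge T/8$.*

*(c) In a $j$-round, every $v=(x,y,z)$ with $\|\nabla_vP(v,w^t)\|<\lambda\varepsilon/2$ satisfies*
$$\nabla_zP(v,w^t)=\lambda z+\nabla J(z)+\kappa\nabla H_j(z).$$

*Proof.* (a) By induction, local iterates have $z=0$ and $|y|\le3\lambda\alpha\le1$. At these points $\nabla\mathcal L_m=(-g,-3\lambda b_m,0)$, and the $y$-components cancel in the average.

(b) The quantity $t\alpha g/\varepsilon$ advances by $\delta=\alpha g/\varepsilon\le1/12$ per round. So $T_j\le1/\delta+1\le2/\delta=2\varepsilon T/X$. At most $7/\delta$ rounds fall in $[6j,6j+6)$. Either all of them are $j$-rounds, or at least $1/\delta-1\ge11/(12\delta)$ are. In both cases the fraction is at least $1/8$.

(c) If $|y-3|>1$, then $|h'(y)+\lambda y|\ge\lambda$, so $|\partial_yP|\ge\lambda-C\kappa\ge\lambda/2$. If $|x/\varepsilon-6j|>2$, then $|x-t\alpha g|>\varepsilon$, so
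$$|\partial_xP|\ge\lambda\varepsilon-g-C\kappa\varepsilon\ge\lambda\varepsilon/2.$$
Both cases are excluded. Hence the $j$-th cutoff equals $1$ at $v$, and the others vanish. ∎

### C.3 Completing the proofs of Theorem 2 and Corollary 1

Let $\lambda<1$ and $1/T\le\alpha\le1/3$. Take $\varepsilon=1$ and $N=\lceil\sqrt{320ST/X}\rceil\ge5$. Let the $H_j$ be independent copies of the function in Lemma 3.

**Cancelling the penalty.** Put $r_0=5(C_0+1)$. Let $\psi$ be the radial function with $\psi(0)=0$ and radial derivative $\min\{r,\max\{2r_0-r,0\}\}$. It is bounded and $1$-smooth. Its gradient at $z$ is $z$ times a factor in $[0,1]$, and the factor is $1$ for $\|z\|\le r_0$. Set
$$J=-(\lambda-\kappa/5)\psi.$$
The separable part of each loss is $\lambda$-smooth, and the slab term of $\mathcal L_1$ is $C\kappa$-smooth. Because $\lambda<1$, a small constant $\kappa$ makes all losses $1$-smooth.

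The oracle for $\mathcal L_1$ replaces $\nabla H_j$ by its stochastic estimate and is otherwise exact. Gradients, variances and initial values are bounded by constants.

**A small gradient solves the current hard problem.** Fix $s$ and a $j$-round $t$. Call the report $v^{t,s}=(x,y,z)$ *successful* if $\|\nabla_vP(v^{t,s},w^t)\|^2<\kappa^2/(4N)$. Lemma 5(c) applies to a successful report. If $\|z\|>r_0$, it gives
$$\|\nabla_zP\|\ge\kappa(\|z\|/5-C_0)\ge\kappa,$$
which is impossible. So $\|z\|\le r_0$ and $\nabla_zP=\kappa(\nabla H_j(z)+z/5)$. Success thus implies $\|\nabla H_j(z)+z/5\|^2<1/(4N)$.

**Reduction to Lemma 3.** Consider the following algorithm for $H_j$. It samples the other $H_i$ itself and simulates the whole federated run. By Lemma 5(a), global training needs no information about $H_j$. Each query in slab $j$ is answered with one oracle call to $H_j$, and other queries need none. Finally, the algorithm queries the $z$-component of $v^{t,s}$.

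This algorithm makes $n_j+1$ calls. Lemma 3(b) and Markov's inequality give
$$\Pr(v^{t,s}\text{ is successful})\le\frac14+\Pr\Big(n_j+1>\frac{N^2}4\Big)\le\frac14+\frac{5\,\mathbb En_j}{N^2}.$$

**Summing over slabs.** By Lemma 5(b), for each $s$ the expected number of rounds with an unsuccessful report is at least
$$\sum_jT_j\Big(\frac34-\frac{5\,\mathbb En_j}{N^2}\Big)\ge\frac{3T}{32}-\frac{10ST^2}{XN^2}\ge\frac T{16}.$$
Some realization of the $H_j$ therefore has
$$\mathcal E_p\ge\frac{\kappa^2}{64N}\gtrsim\sqrt{\frac X{ST}}\asymp\frac1{\sqrt S}\Big(\frac\alpha T\Big)^{1/4}.$$
On the same instance, $\mathcal E_g=\lambda^2/(16\alpha T)$. Together with Appendix A.2, this proves Theorem 2.

On this instance we also have $\max\{\mathcal E_g,\mathcal E_p\}^5\ge\mathcal E_g\mathcal E_p^4\gtrsim(ST)^{-2}$. For $S\le T^{1/4}$, the value $\alpha=S^{2/5}T^{-3/5}$ is admissible and makes both upper bounds of order $(ST)^{-2/5}$. This proves Corollary 1. ∎

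### C.4 Proof of Theorem 3

**Lower bound.** Use Appendix C.2 with $\varepsilon=T^{-1/4}$, $z\in\mathbb R$, $J=0$ and
$$H_j(z)=\tau_j\varepsilon^2\sin(z/\varepsilon),$$
where the $\tau_j$ are independent random signs. The losses are $1$-smooth for small $\kappa$. On $\{y>1\}$, the oracle for $\mathcal L_1$ adds standard Gaussian noise in $\mathbb R^3$.

Consider a report $(x,y,z)$ in a $j$-round. If $\tau_jz\ge0$, its gradient has norm at least $\kappa\varepsilon/2$. Indeed, either the norm is at least $\lambda\varepsilon/2$, or Lemma 5(c) gives
$$\tau_j\partial_zP=\lambda|z|+\kappa\varepsilon\cos(z/\varepsilon)\ge\kappa\varepsilon/2.$$

Flipping $\tau_j$ changes the gradient only in slab $j$ with $y>1$, and by at most $C\kappa\varepsilon$. By the chain rule, the KL divergence between the two laws of the run is at most $C\kappa^2\varepsilon^2\,\mathbb E[n_j\mid\tau]$. Pinsker's and Jensen's inequalities yield
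$$\Pr(\tau_jz\ge0)\ge\tfrac12-C\kappa\varepsilon\sqrt{\mathbb En_j}.$$
Lemma 5(b) gives $T_j\le C\sqrt T$. By Cauchy–Schwarz,
$$\sum_jT_j\sqrt{\mathbb En_j}\le\sqrt T\Big(\sum_jT_j\,\mathbb En_j\Big)^{1/2}\le C\sqrt S\,T^{5/4}.$$
For each $s$, the expected number of rounds with gradient norm at least $\kappa\varepsilon/2$ is thus at least $T/16-C\kappa\sqrt S\,T$. For small $\kappa$ this exceeds $T/32$. Hence $\mathcal E_p^*\gtrsim\varepsilon^2=T^{-1/2}$.

**Upper bound.** For $\lambda>1$, use Theorem 1 with $\beta=T^{-1/2}$. For $\lambda=1$, the function $P(\cdot,w)$ is convex and has a minimizer within distance $G$ of $w$.

Divide the rounds into epochs of length $n=\lceil\sqrt T\rceil$. In an epoch starting at round $t'$, spend at most $n$ queries on $P(\cdot,w^{t'})$, using the two-phase selection of [9].

1. Run the algorithm of Lemma 4 independently $k=\lceil\log_2T\rceil$ times, each with $\lfloor n/(2k)\rfloor$ queries. Each output has expected gradient norm at most $\varepsilon_0$, where $\varepsilon_0^2\lesssim\log^4T/n$.
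2. Add $w^{t'}$ as a further candidate. Its gradient has norm at most $G$.
3. Estimate each candidate's gradient from $\lfloor n/(2k+2)\rfloor$ samples. Let $\hat v$ be the candidate whose estimate has the smallest norm.

By Markov's inequality and independence, the best candidate has expected squared gradient at most $4\varepsilon_0^2+G^22^{-k}$. Selection increases the norm by at most twice the largest estimation error, whose second moment is $O(k^2/n)$. Therefore
$$\mathbb E\|\nabla_vP(\hat v,w^{t'})\|^2\lesssim T^{-1/2}\log^4T.$$

Report $\hat v$ throughout the next epoch. At a round $t$ of that epoch, the gradient differs from the one above by $\lambda(w^{t'}-w^t)$. Since $t-t'\le2n$ and the $D_i-\bar D_i$ are martingale differences,
$$\mathbb E\|w^t-w^{t'}\|^2\le\sum_{t'\le i<t}\big(4n\,\mathbb E\|\bar D_i\|^2+2\,\mathbb E\|D_i\|^2\big).$$
Each $i$ occurs for at most $2n$ values of $t$. By Lemma 1, the average over $t$ is $\lesssim n^2\alpha/T+n/T\lesssim T^{-1/2}$.

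In the first epoch, report $w^t$. This contributes at most $G^2n/T\lesssim T^{-1/2}$ to $\mathcal E_p$, and the upper bound follows. ∎
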